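\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Inevitability of Consensus Is Undecidable for Coevolving Actions and Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the coevolutionary model of Aghbolagh et al., individuals on a two-layer network revise a binary action and a continuous opinion by asynchronous best response. For homogeneous parameters and undirected layers, the dynamics are known to converge under mild conditions, but the limit depends on the order of activation. We ask whether the possible limits can be determined from the initial state. First, we show that if the weight of actions is at least one half and all individuals initially support their own action, then there are a greatest and a least limit, both computable in polynomial time. Under these conditions, one can therefore decide membership in the region of attraction of any single equilibrium. Then, we prove that the same question for the pair of consensus equilibria has no algorithmic solution. For all nondegenerate rational parameter values, with neutral prejudices and no payoff advantage, we construct one finite network, with two distinct undirected layers, on which it is undecidable whether a given rational polarized state leads to consensus under every order of activation. Almost sure consensus under uniformly random activation is undecidable on the same network.
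\end{abstract}

\begin{IEEEkeywords}
dynamics on networks, opinion dynamics, potential games, polarization, undecidability
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hether} a divided community will come to agree is one of the first things that a model of social dynamics is expected to predict. For the two classical families of models, this prediction can always be made in principle. The Friedkin--Johnsen model of opinion formation~\cite{FJ} is linear, and its limit solves a system of linear equations. A network coordination game~\cite{Morris} has finitely many states, so its possible outcomes can be listed by exhaustive search.

Aghbolagh, Ye, Zino, Chen, and Cao~\cite{source} joined the two in a single game, in which each individual revises an action and an opinion together. For homogeneous parameters, undirected layers, and self-loops on the influence layer, they showed that the game has a generalized ordinal potential and that asynchronous best responses converge. They also observed that one initial state can lead to several equilibria, depending on the order of activation, and they left the study of regions of attraction to future work.

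Progress has so far taken two forms. Sufficient conditions are available for convergence to a polarized equilibrium~\cite[Th.~3]{source} and to a consensus~\cite[Ths.~2 and 3]{Liang}. Exact polynomial-time algorithms are available for a population that starts at one consensus and is pushed toward the other, so that its trajectory is monotone~\cite{RYZ1,RYZ2}; in that setting, finding a smallest control set is NP-complete~\cite{RYZ1}. To our knowledge, it has not been asked whether an exact criterion for consensus can exist when the population starts divided.

In this paper, we answer that question. Our first result is positive. Suppose that the weight $\lambda$ of actions is at least $1/2$ and that every initial opinion has the sign of the corresponding action. Then the possible limits have a greatest and a least element, which we compute in polynomial time. For such states, this gives an exact test for the region of attraction of each equilibrium. The scheme, an ascent followed by a descent, rests on monotone best responses~\cite{Topkis} and is known for threshold dynamics and related supermodular games~\cite{Arditti,Neary}. The additional work here is to deal with opinions that approach a switching threshold without ever reaching it.

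Our main result is that nothing comparable is possible for the limits between these two extremes. We construct a fixed network of identical individuals, satisfying the hypotheses of the convergence theorem of~\cite{source}, and a sequence of polarized initial states with the following property. If a given program halts on input $N$, then some order of activation leads from the $N$th state to a stable polarized equilibrium. If it does not halt, then every order leads to a consensus. Thus, for $\lambda\geq1/2$ and polarized initial states, one can decide in polynomial time whether the population is bound to agree on $+1$, and whether it is bound to agree on $-1$, but no algorithm decides whether it is bound to agree.

Hardness results for related systems rely on features that are absent here. Opinion diffusion is PSPACE-complete on directed networks~\cite{Chistikov}. Turing machines can be simulated by averaging systems whose graph changes with the state~\cite{Chazelle}, by replicator dynamics in general games~\cite{Andrade}, and by symmetric analog neural networks driven by an external clock~\cite{Sima}. In our setting, the weights are fixed, symmetric, and nonnegative, and the order of activation is arbitrary. The whole computation is carried out by linear averaging of opinions, before anybody changes action. The role of the actions is to enforce the order, because an individual who is activated out of turn switches and starts a cascade.

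The paper proceeds as follows. After the preliminaries below, Section~\ref{sec:model} recalls the model. Section~\ref{sec:regions} treats single equilibria, Section~\ref{sec:undecidable} presents the undecidability result, and Section~\ref{sec:conclusions} concludes. All proofs are in the Appendix.

\subsection{Notation}

Vectors and matrices are in bold, $\vect 1$ is the all-ones vector, and $\mathbb Z_+$ is the set of nonnegative integers. Inequalities, upper and lower limits, and the maximum $\vee$ are taken entrywise. We write $\|\cdot\|$ for the maximum norm.

\subsection{Computability Theory}

A \emph{counter machine} is a finite program acting on finitely many counters with values in $\mathbb Z_+$. An instruction either increments a counter and jumps, or inspects a counter and jumps to one of two instructions according to whether it is zero, decrementing it if it is not. We use the following classical fact~\cite{SS,Minsky}.

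\begin{proposition}\label{prop:minsky}
For every recursively enumerable set $K\subseteq\mathbb Z_+$, there is a counter machine that halts from the counter values $(N,0,\dots,0)$ if and only if $N\in K$. Some recursively enumerable sets are undecidable.
\end{proposition}

\section{Coevolutionary Model}\label{sec:model}

\subsection{Setting}

Each agent $i\in\mathcal V=\{1,\dots,n\}$ has an action $x_i\in\{-1,+1\}$, an opinion $y_i\in[-1,1]$, and a constant prejudice $u_i\in[-1,1]$. The state is $\vect z=(\vect x,\vect y)$. Actions are observed on an influence layer with weight matrix $\mat A$, and opinions are exchanged on a communication layer with weight matrix $\mat W$. The parameters are the weight of actions $\lambda$, the weight of opinions $\beta$, the attachment to prejudice $\gamma$, and the advantage $\alpha\geq0$ of action $+1$. The following assumption is in force throughout.

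\begin{assumption}\label{as:main}
The parameters $\lambda,\beta\in(0,1)$ and $\gamma\in[0,1)$ are common to all agents. The matrices $\mat A$ and $\mat W$ are symmetric, stochastic, and irreducible, and $a_{ii}>0$ for all $i$.
\end{assumption}

These are the conditions of~\cite[Th.~1]{source}, except that we also allow $\gamma=0$.

\subsection{Dynamics}

Let $\rho=(1-\lambda)(1-\gamma)\in(0,1)$, and define
\begin{align}
\vect h(\vect y)&=\rho\mat W\vect y+(1-\lambda)\gamma\vect u,\\
\vect\delta(\vect z)&=2\beta\vect h(\vect y)+\tfrac{1-\beta}{2}\mat A\big[2\vect x+\alpha(\vect 1+\vect x)\big].
\end{align}
Here $\vect\delta$ is the discriminant of~\cite{source} divided by $\lambda$. Let $S_i(\vect z)$ be the sign of $\delta_i(\vect z)$ if $\delta_i(\vect z)\neq0$, and $x_i$ otherwise. At each time $t\in\mathbb Z_+$, one agent $i$ is active and plays the best response derived in~\cite[Prop.~1]{source}:
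\begin{equation}\label{eq:update}
\begin{aligned}
x_i(t+1)&=S_i(\vect z(t)),\\
y_i(t+1)&=h_i(\vect y(t))+\lambda S_i(\vect z(t)).
\end{aligned}
\end{equation}
The other agents keep their states. A change of action is called a \emph{switch}.

An activation sequence is \emph{persistent} if every agent occurs in it infinitely often. It is \emph{admissible} if, for some $T$, every agent occurs in every $T$ consecutive steps, as in~\cite[Assumption~2]{source}. Under \emph{random activation}, the active agents are drawn independently and uniformly.

For an action vector $\vect x$, let $\vect Y(\vect x)$ be the unique solution of $\vect y=\vect h(\vect y)+\lambda\vect x$. The equilibria of (\ref{eq:update}) are the states $\vect z=(\vect x,\vect Y(\vect x))$ with $x_i\delta_i(\vect z)\geq0$ for all $i$. An equilibrium is \emph{strict} if all these inequalities are strict, and it is a \emph{consensus} if $\vect x=\pm\vect 1$. A state is \emph{aligned} if $x_iy_i>0$ for all $i$. As in~\cite{source}, it is \emph{polarized} if it is aligned and both actions occur.

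\begin{definition}
The \emph{region of attraction} of a set of equilibria consists of the initial states from which every admissible sequence yields convergence to a member of the set. An equilibrium $\vect z^*$ can be \emph{locked in} from $\vect z(0)$ if there is a finite list of activations such that every persistent sequence beginning with this list yields convergence to $\vect z^*$.
\end{definition}

An equilibrium that can be locked in is the limit along some admissible sequence, and it is the limit with positive probability under random activation. The next lemma, proved in Appendix~\ref{app:basic}, collects three elementary facts. The last of them shows that strict equilibria are stable.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(i)] The functions $S_i$, and the update (\ref{eq:update}) of any given agent, are nondecreasing in the state.
\item[(ii)] If $\vect x(t)\leq\vect\xi$ for all large $t$ along a persistent sequence, where $\vect\xi$ is an action vector, then $\limsup_t\vect y(t)\leq\vect Y(\vect\xi)$. The analogous lower bound also holds.
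\item[(iii)] Let $\vect z^*$ be an equilibrium with $x_i^*\delta_i(\vect z^*)\geq2\beta\varepsilon$ for all $i$. From any state $(\vect x^*,\vect y)$ with $\|\vect y-\vect y^*\|\leq\varepsilon$, every persistent sequence yields convergence to $\vect z^*$ without switches.
\end{enumerate}
\end{lemma}

\section{Regions of Attraction of Single Equilibria}\label{sec:regions}

We begin with what can be computed. The proof of the following result, which contains the algorithm, is in Appendix~\ref{app:extreme}.

\begin{theorem}\label{th:extreme}
Let Assumption~\ref{as:main} hold, let $\lambda\geq1/2$, and let $\vect z(0)$ be aligned. Then there are equilibria $\vect z^-$ and $\vect z^+$, each of which can be locked in from $\vect z(0)$, such that
\begin{equation}
\vect z^-\leq\liminf_{t\to\infty}\vect z(t)\leq\limsup_{t\to\infty}\vect z(t)\leq\vect z^+
\end{equation}
along every persistent sequence. If the network, the parameters, the prejudices, and $\vect z(0)$ are rational, then $\vect z^-$ and $\vect z^+$ can be computed in time polynomial in the size of these data.
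\end{theorem}

Under these hypotheses, $\vect z(0)$ lies in the region of attraction of $\{\vect z^*\}$ if and only if $\vect z^-=\vect z^+=\vect z^*$. The same equality characterizes almost sure convergence to $\vect z^*$ under random activation. Likewise, consensus on $+1$ is possible if and only if $\vect x^+=\vect 1$, and consensus on $-1$ is possible if and only if $\vect x^-=-\vect 1$. Unlike the conditions in~\cite{source,Liang}, these tests are necessary as well as sufficient, and unlike~\cite{RYZ1,RYZ2}, they do not require a monotone trajectory.

Theorem~\ref{th:extreme} also tells us whether consensus is inevitable, except in one case. If $\vect x^-=-\vect 1$ and $\vect x^+=\vect 1$, it does not say whether a third outcome can occur. We now show that no algorithm settles this case.

\section{Undecidability of Consensus}\label{sec:undecidable}

\subsection{Safe Moves}\label{sec:safe}

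Suppose that $\vect s$ is an action vector at which all agents are indifferent, that is, $\vect\delta(\vect s,\vect Y(\vect s))=\vect 0$. We call $s_i$ the \emph{sign} of agent $i$. In a state with $\vect x=\vect s$, write $y_i=Y_i(\vect s)+s_ie_i$, and call $e_i$ the \emph{load} of $i$. With $m_{ij}=\rho w_{ij}$, we have $s_i\delta_i=2\beta g_i$, where
\begin{equation}\label{eq:g}
g_i=\sum\nolimits_j s_is_jm_{ij}e_j.
\end{equation}
Hence, an active agent $i$ switches if $g_i<0$. If $g_i\geq0$, the only effect of the activation is to replace $e_i$ by $g_i$, and we call it a \emph{safe move}. Safe moves keep nonnegative loads nonnegative, and they commute with multiplication of all loads by a positive constant.

We first design signs and symmetric weights $m_{ij}\geq0$ on a set of agents, called the \emph{core}, so that safe moves can make progress only by simulating a counter machine. The core is completed to a two-layer network in the proof of Theorem~\ref{th:main}.

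\subsection{Balanced Automata}

It is convenient to replace counter machines by a device that only needs equality tests.

\begin{definition}
A \emph{balanced automaton} with $k\geq2$ counters is a finite directed multigraph with distinct vertices $\sigma_0$ and $\sigma_f$. Its arcs are called transitions. At most two transitions leave each vertex, and none leaves $\sigma_f$. Each transition carries a vector $\vect\Delta\in\{-1,0,1\}^k$ with zero sum and a set $\mathcal Z\subseteq\{1,\dots,k\}$, where $\mathcal Z=\{1,\dots,k\}$ if the transition enters $\sigma_f$.

Given $N\in\mathbb Z_+$ and a walk from $\sigma_0$ to $\sigma_f$, let $\vect\kappa(0)=(N,0,\dots,0,-N)$, and obtain $\vect\kappa(j)\in\mathbb Z^k$ from $\vect\kappa(j-1)$ by adding the vector of the $j$th transition. The walk \emph{accepts} $N$ if $\kappa_r(j)=0$ whenever $r$ belongs to the set of the $j$th transition.
\end{definition}

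\begin{lemma}\label{lem:automaton}
For every recursively enumerable $K\subseteq\mathbb Z_+$, there is a balanced automaton in which some walk accepts $N$ if and only if $N\in K$.
\end{lemma}

The proof is in Appendix~\ref{app:basic}. We fix $K$ and such an automaton for the rest of the construction.

\subsection{The Core}

Set $L=50k+20$ and $D_r=50r+10$ for $r=1,\dots,k$. We arrange agents in $k+1$ disjoint directed graphs, called \emph{tracks}. The directions serve only to describe the weights, which will be symmetric. Signs alternate along the arcs of every track.

The first track is the \emph{controller}. For each vertex $\sigma$ of the automaton, it contains a path of $10$ arcs from an agent $\sigma^{\rm in}$ to an agent $\sigma^{\rm out}$, both positive. For each transition from $\sigma$ to $\tilde\sigma$, it contains a path of $L-10$ arcs from $\sigma^{\rm out}$ to $\tilde\sigma^{\rm in}$, whose interior agents are new and are given the \emph{depths} $11,\dots,L-1$. The other tracks are the \emph{rings} $1,\dots,k$. Each is a directed cycle of $L$ agents, labeled consecutively by the residues modulo $L$, in which the even labels are negative.

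On the path of a transition with data $(\vect\Delta,\mathcal Z)$, we mark the following agents for each $r$.
\begin{itemize}
\item Of the four agents at depths $D_r-40$, $D_r-30$, $D_r-20$, and $D_r-10$, the first $2(1+\Delta_r)$ are \emph{gates} of ring $r$. Their \emph{phases} are alternately $D_r+2$ and $D_r$, in this order.
\item If $r\in\mathcal Z$, the agent at depth $D_r$ is a \emph{test} of ring $r$.
\end{itemize}
Gates and tests are called \emph{ports}. All ports are positive, and they are at least $10$ arcs away from each other and from every $\sigma^{\rm in}$ and $\sigma^{\rm out}$. Only the agents $\sigma^{\rm in}$ can have several predecessors, and only the agents $\sigma^{\rm out}$ can have two successors. No track has a cycle of length at most four, even if directions are ignored.

The core consists of the tracks, a negative agent $p$, a positive agent $q$, and enough further agents to make the two signs equally frequent. For a rational $\theta\in(0,1/10]$, let
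\begin{equation}
\mu=\frac{\theta^2}{1-\theta^2}\leq1.02\,\theta^2,\qquad \eta=\theta^3\mu .
\end{equation}
The weights $m_{ij}=m_{ji}$ are zero except in the following cases.
\begin{itemize}
\item Within a track, the ends of an arc have weight $\theta\mu$, the ends of a directed path of two arcs have weight $\mu$, and all other pairs of opposite sign have weight $2\theta$. As an exception, if $a\to b\to c$ and $b$ is a test, then
\[
m_{ab}=\theta(\mu-\eta),\quad m_{ac}=\mu-\eta,\quad m_{bc}=\theta\mu-\eta/\theta .
\]
\item A test has weight $\eta$ with every negative agent of its ring. So does a gate, except with the agent whose label is its phase.
\item Agent $p$ has weight $\eta$ with $\sigma_f^{\rm out}$, and $q$ has weight $\eta$ with the predecessor of $\sigma_f^{\rm out}$. We call these two controller agents \emph{terminals}.
\end{itemize}

Every arc has weight at least $(1-\theta)\theta\mu$, and pairs of equal sign have weight at most $\mu$. Let $\chi_i=1$ if $i$ is a test, and $\chi_i=0$ otherwise. By substitution, every directed path $a\to b\to c$ satisfies
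\begin{align}
m_{ac}-\theta m_{bc}&=\theta^2(1+\eta\chi_c),\label{eq:create}\\
\theta^2m_{ac}-\theta m_{ab}&=\eta\chi_a.\label{eq:release}
\end{align}

To see the purpose of these identities, suppose that $a$ and $b$ carry the loads $1$ and $\theta$, far from any port. A move of $c$ gives it the load $\theta^2$, and a move of $a$ then resets $a$ to exactly zero. The pair of loads has walked one arc forward and shrunk by the factor $\theta$. Its size therefore records the distance traveled, and the ratios between tracks will store the counters. The next definition describes all the configurations that can arise.

\begin{definition}\label{def:stand}
A track \emph{stands} on the arc $a\to b$ at level $\ell\in\mathbb Z$ if $e_a=\theta^\ell$, $e_b=\theta^{\ell+1}$, and all its other loads vanish, with the following possible exceptions.
\begin{enumerate}
\item[(S1)] A successor $c$ of $b$ has $e_c\leq(1+\chi_c)\theta^{\ell+2}$. If $b$ has two successors, then $e_c\in\{0,\theta^{\ell+2}\}$.
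\item[(S2)] A test $o$ with $o\to a$ has $e_o\leq\theta^{\ell+2}$.
\end{enumerate}
We call $a$ and $b$ the \emph{feet}, with levels $\ell$ and $\ell+1$. A \emph{step} is a move after which the track stands on an arc $b\to c$ at level $\ell+1$, with only its feet loaded. The \emph{position} of a standing ring is the level of its negative foot.

The controller is \emph{jammed} on $a\to b$ at level $\ell$ if $b$ either has two successors or is followed by a test, and
\begin{enumerate}
\item[(J1)] $e_a\leq\theta^{\ell+3}$ and $e_b=\theta^{\ell+1}$;
\item[(J2)] every successor of $b$ has load at least $\theta^{\ell+2}$, and the sum of these loads lies in $(\theta^{\ell+2},2\theta^{\ell+2}]$;
\item[(J3)] all other loads of the controller vanish, except that $e_d\leq\theta^{\ell+3}$ if $b\to c\to d$ and $c$ is a test.
\end{enumerate}
\end{definition}

The \emph{initial loads for input $N$} are as follows. The controller stands on the arc leaving $\sigma_0^{\rm in}$ at level $0$. Ring $r$ stands on the arc leaving its agent with label $D_r$, at level
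\begin{equation}\label{eq:tau}
\tau_r=D_r+L(\kappa_r(0)-1).
\end{equation}
Only the feet are loaded. The following two lemmas are proved in Appendices~\ref{app:walk} and~\ref{app:simulation}.

\begin{lemma}\label{lem:walk}
Consider any sequence of safe moves from the initial loads, stopped as soon as a terminal has positive load. Throughout it, $e_p=e_q=0$, and every track stands and changes its arc or level only by steps, except that the controller may become jammed and then remains jammed on the same arc.

Moreover, suppose that a step makes a port a foot. At the time of the latest move of that port, the position of its ring was congruent to its phase modulo $L$ if it is a gate, and equal to its level if it is a test.
\end{lemma}

\begin{lemma}\label{lem:simulation}
If $N\notin K$, no sequence of safe moves from the initial loads for $N$ gives a terminal a positive load. If $N\in K$, some such sequence gives both terminals positive loads at the same time, without moving $p$ or $q$.
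\end{lemma}

\subsection{Main Result}

It remains to choose the influence layer so that any single switch starts a cascade, unless the opposite switches of $p$ and $q$ balance each other. This is done in Appendix~\ref{app:main}, and it yields our main result.

\begin{theorem}\label{th:main}
Let $\lambda,\beta\in(0,1)$ and $\gamma\in[0,1)$ be rational, let $\alpha=0$ and $\vect u=\vect 0$, and let $K\subseteq\mathbb Z_+$ be recursively enumerable. There exist a two-layer network with rational weights satisfying Assumption~\ref{as:main}, a strict polarized equilibrium $\vect z^*$, and a computable sequence of rational polarized states $\vect z^N=(\vect s,\vect y^N)$, $N\in\mathbb Z_+$, with the following properties.
\begin{enumerate}
\item[(i)] If $N\notin K$, every persistent sequence yields convergence from $\vect z^N$ to a consensus, and no agent switches more than once.
\item[(ii)] If $N\in K$, then $\vect z^*$ can be locked in from $\vect z^N$, with two switches in total.
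\end{enumerate}
\end{theorem}

The network does not depend on $N$. Choosing $K$ undecidable gives the following consequences, proved in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:main}
For all parameters as in Theorem~\ref{th:main}, there are a fixed network satisfying Assumption~\ref{as:main} and a strict polarized equilibrium $\vect z^*$ for which each of the following questions about a rational polarized initial state is undecidable.
\begin{enumerate}
\item[(a)] Does every admissible sequence lead to a consensus?
\item[(b)] Does random activation lead to a consensus almost surely?
\item[(c)] Does some admissible sequence lead to $\vect z^*$?
\end{enumerate}
Moreover, the region of attraction of the pair of consensus equilibria is not a finite Boolean combination of sets defined by polynomial inequalities with real coefficients.
\end{cor}

Thus, no refinement of the inequalities in~\cite{source,Liang} can characterize the inevitability of consensus on all networks. The obstruction comes from the coupling of actions and opinions, since the coordination game alone has finitely many states and the opinion dynamics with fixed actions have a single limit. It also appears in a regime that looks simple from the outside: in the runs described by Theorem~\ref{th:main}, nobody changes action twice.

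\begin{remark}\label{rem:scope}
Theorem~\ref{th:main} is a worst-case statement, and its proof uses three freedoms of the model. The two layers are different. The weights are tuned so that certain ties are exact, although the equilibrium $\vect z^*$ is strict. Finally, the constant $T$ of an admissible sequence is not prescribed in advance. We make no claim when one of these freedoms is removed. Question (b) asks whether a probability equals one, and we do not claim that this probability cannot be approximated.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We studied which limits of the coevolutionary dynamics can be predicted from the initial state, for homogeneous agents on undirected layers. For $\lambda\geq1/2$ and aligned states, the extreme limits can be computed in polynomial time, and with them membership in the region of attraction of each equilibrium. Whether a polarized population must reach one of the two consensus equilibria is undecidable, even on a fixed network.

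Several questions remain. We do not know whether undecidability persists when $\mat A=\mat W$, or how many agents it requires. For $\lambda<1/2$ or misaligned initial states, an update can raise an agent's opinion while lowering their action. The ascent used for Theorem~\ref{th:extreme} is then unavailable, and the complexity of single regions of attraction is open.

\appendices

\section{Proof of Lemmas~\ref{lem:basic} and~\ref{lem:automaton}}\label{app:basic}

We start with Lemma~\ref{lem:basic}. Item (i) holds because $\vect h$ and $\vect\delta$ are nondecreasing, and $S_i$ is nondecreasing in $\delta_i$ and $x_i$. For (ii), at all large times the active agent satisfies
\[
y_i(t+1)-Y_i(\vect\xi)\leq\rho\sum\nolimits_jw_{ij}\big(y_j(t)-Y_j(\vect\xi)\big).
\]
Hence, $\|(\vect y(t)-\vect Y(\vect\xi))\vee\vect 0\|$ is eventually nonincreasing, and it shrinks by the factor $\rho$ over every later interval in which all agents are active. The lower bound is symmetric. For (iii), in the states considered we have $|\delta_i(\vect z)-\delta_i(\vect z^*)|\leq2\beta\rho\varepsilon$. The active agent therefore keeps their action, and their new opinion is within $\rho\varepsilon$ of $y_i^*$. This set of states is thus invariant, and (ii) gives convergence.

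For Lemma~\ref{lem:automaton}, take the machine of Proposition~\ref{prop:minsky}, modified to empty its counters before halting, and add an auxiliary counter that is initially zero. Each instruction becomes a vertex, and an increment becomes one transition. An instruction that inspects counter $r$ has two outgoing transitions. The first tests that counter $r$ is zero. The second decrements it and enters the following check, made of two new vertices.

The first vertex has a loop that transfers one unit from counter $r$ to the auxiliary counter, and an exit to the second vertex that tests counter $r$. The second has a loop that transfers one unit back, and an exit to the next instruction that tests the auxiliary counter. The check can be passed if and only if the decremented value is nonnegative, and it restores that value. Hence, the walks that pass all tests follow the computation of the machine. Finally, add a last counter that always holds minus the sum of the others, and a transition from the halting instruction to a new vertex $\sigma_f$ that tests all counters. \done

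\section{Proof of Theorem~\ref{th:extreme}}\label{app:extreme}

We construct $\vect z^+$. The construction of $\vect z^-$ is obtained by reversing all inequalities and exchanging the two actions.

\textit{Part 1 (ascent).} For $E\subseteq\mathcal V$, let $\vect\xi^E$ equal $+1$ on $E$ and $-1$ elsewhere, and put
\[
\vect x^E=\vect x(0)\vee\vect\xi^E,\qquad G_E(\vect y)=\vect y(0)\vee\big(\vect h(\vect y)+\lambda\vect\xi^E\big).
\]
The map $G_E$ is a monotone contraction. Its iterates $\vect y^{E,\nu}=G_E^\nu(\vect y(0))$ increase to its fixed point $\vect y^E$. This is the least vector satisfying $\vect y\geq\vect y(0)$ and $\vect y\geq\vect h(\vect y)+\lambda\vect\xi^E$, so it is found by minimizing $\vect 1^\top\vect y$ under these linear constraints.

We claim that each entry of $\vect y^{E,\nu}$ either equals its limit for all $\nu\geq1$ or stays strictly below it for all $\nu$. Let $J=\{j:y_j(0)<y_j^E\}$. The entries outside $J$ are constant. For $j\in J$, we have $y_j^E=h_j(\vect y^E)+\lambda\xi_j^E$. If $w_{jl}=0$ for all $l\in J$, this value is attained at $\nu=1$. Otherwise, $w_{jl}=w_{lj}>0$ for some $l\in J$, possibly $l=j$, and by induction the entries $j$ and $l$ both stay strictly below their limits.

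Say that $E$ \emph{enables} $i$ if $S_i(\vect x^E,\vect y^{E,\nu})=+1$ for some $\nu$. By the claim, $\delta_i(\vect x^E,\vect y^{E,\nu})$ attains its limit by $\nu=1$ or never. Hence, $E$ enables $i$ if and only if
\[
\delta_i(\vect x^E,\vect y^E)>0\quad\text{or}\quad S_i(\vect x^E,\vect y^{E,1})=+1 .
\]
Start from $E=\emptyset$, and repeatedly add to $E$ the agents that it enables, until there are no new ones. We show that the final set has two properties.
\begin{enumerate}
\item[(P1)] Along every sequence, $\vect z(t)\leq(\vect x^E,\vect y^{E,t})$ for all $t$, and an active agent $i$ always selects an action at most $\xi_i^E$.
\item[(P2)] For every $\nu$, some state reachable from $\vect z(0)$ is at least $(\vect x^E,\vect y^{E,\nu})$.
\end{enumerate}

Property (P1) follows by induction on $t$. Since no agent outside $E$ is enabled, $S_i(\vect z(t))\leq S_i(\vect x^E,\vect y^{E,t})\leq\xi_i^E$. The new opinion is then at most $h_i(\vect y^{E,t})+\lambda\xi_i^E\leq y_i^{E,t+1}$.

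For (P2), note that $|h_i|\leq1-\lambda\leq\lambda$, so every reachable state has $x_iy_i\geq0$ for all $i$. The pairs $(x_i,y_i)$ with this property are totally ordered. Sweep through the agents repeatedly, skipping each activation that would lower the agent's pair. Each pair is thereby replaced by the maximum of itself and its update. The states $\vect z^{(j)}$ obtained after $j$ sweeps are reachable and nondecreasing.

Suppose that a set $E$ satisfies $S_i(\vect z^{(j)})=+1$ for all $i\in E$ and all large $j$, as $\emptyset$ does. For large $j$, we then have $\vect x^{(j)}\geq\vect x^E$ and $\vect y^{(j+1)}\geq G_E(\vect y^{(j)})$. So, for every $\nu$, we have $\vect z^{(j)}\geq(\vect x^E,\vect y^{E,\nu})$ for large $j$. By Lemma~\ref{lem:basic}(i), the supposition extends to the agents that $E$ enables. Induction gives (P2).

\textit{Part 2 (descent).} Call an action vector $\vect\xi$ a \emph{ceiling} if $\vect x(t)\leq\vect\xi$ eventually along every persistent sequence, and $\delta_i(\vect\xi,\vect Y(\vect\xi))\leq0$ whenever $\xi_i=-1$. The matrix $(\mat I-\rho\mat W)^{-1}$ has positive entries, so $\vect Y$ is increasing and $\vect Y(\vect\xi^E)\leq\vect y^E$. Together with (P1) and the fact that no agent outside $E$ is enabled, this shows that $\vect\xi^E$ is a ceiling.

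Suppose that a ceiling has $\xi_i=+1$ and $\delta_i(\vect\xi,\vect Y(\vect\xi))<0$. By Lemma~\ref{lem:basic}(ii), $\delta_i(\vect z(t))<0$ eventually along every persistent sequence. Changing $\xi_i$ to $-1$ therefore gives another ceiling. After at most $n$ such changes, we obtain a ceiling $\hat{\vect x}$ for which $\hat{\vect z}=(\hat{\vect x},\hat{\vect y})$, with $\hat{\vect y}=\vect Y(\hat{\vect x})$, is an equilibrium. Along every persistent sequence, $\limsup_t\vect z(t)\leq\hat{\vect z}$.

\textit{Part 3 (locking in).} If a reachable state is at least $\hat{\vect z}$, then so are all subsequent states, and $\hat{\vect z}$ is locked in. We have
\[
(\mat I-\rho\mat W)(\vect y^E-\hat{\vect y})\geq\lambda(\vect\xi^E-\hat{\vect x})\geq\vect 0 .
\]
Thus, either $\hat y_i<y_i^E$ for all $i$, or $\hat{\vect z}=(\vect\xi^E,\vect y^E)$. In the first case, (P2) provides a reachable state above $\hat{\vect z}$, and we set $\vect z^+=\hat{\vect z}$. The same applies in the second case if $\vect y^{E,1}=\vect y^E$. It remains to treat the second case when $\vect y^{E,1}\neq\vect y^E$. Let
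\[
Q=\{i:\hat x_i=+1,\ \delta_i(\hat{\vect z})=0\}.
\]

If $Q=\emptyset$, choose $\varepsilon>0$ such that $\delta_i(\hat{\vect z})\geq2\beta\varepsilon$ whenever $\hat x_i=+1$. By (P2), some reachable state has $\vect x\geq\hat{\vect x}$ and $\vect y\geq\hat{\vect y}-\varepsilon\vect 1$. Every update preserves these inequalities. By Lemma~\ref{lem:basic}(ii), $\vect z^+=\hat{\vect z}$ is locked in.

Let $Q\neq\emptyset$. By (P1) and the claim in Part 1, $\vect y(t)\leq\hat{\vect y}$ for all $t$, and the inequality is strict for all $t$ in some fixed entry. If it is strict in entry $j$ from some time on and $w_{ij}>0$, then it is strict in entry $i$ from the next activation of $i$ on, because $i$ never selects an action above $\hat x_i$. Since $\mat W$ is irreducible, along a persistent sequence it is eventually strict in all entries. Hence, eventually $\delta_i(\vect z(t))<0$ for all $i\in Q$. Changing the entries of $\hat{\vect x}$ in $Q$ to $-1$ thus gives a ceiling, from which we resume the descent. The resulting equilibrium has an action vector different from $\vect\xi^E$, so it falls under the first case, and we take it as $\vect z^+$.

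The algorithm solves $O(n)$ linear programs and linear systems, whose coefficients come directly from the data and an action vector. It therefore runs in polynomial time~\cite{Khachiyan}. \done

\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

While the terminals are unloaded, $g_p=g_q=0$, so $e_p=e_q=0$. The agents added to balance the signs have no weights and stay unloaded. For an agent $i$ of a track, define the \emph{pressure} $P_i=\sum_jm_{ij}e_j\geq0$, where $j$ ranges over the agents outside that track. All such links join opposite signs, so they contribute $-P_i$ to $g_i$. In the controller, only ports can have positive pressure.

We use induction on the number of moves, and we add the following statement to the induction hypothesis:
\begin{enumerate}
\item[(H)] While a test is a foot, the position of its ring equals its level.
\end{enumerate}

\textit{Part 1 (standing tracks).} Let a track stand on $a\to b$. After rescaling all loads, we may compute as if its level were $0$. Let $\Sigma\leq2\theta^2$ be the total load of the successors of $b$. Terms containing $e_o$ are absent if no test precedes $a$. We examine each agent $i$ of the track.

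\begin{enumerate}
\item If $i$ has the sign of $a$ and is not joined to $b$ by an arc, then $g_i\leq\mu(1+2\theta^2)-2\theta^2<0$.

\item If $i$ has the sign of $b$ and is not joined to $a$ by an arc, then $g_i\leq\mu(\theta+\theta^2)-2\theta<0$.

\item Let $i$ be a successor of $a$, possibly $b$ itself. The only loaded agent of its sign to which it can be linked is $o$. Hence, $g_i\leq\mu\theta^2-(1-\theta)\theta\mu<0$.

\item Let $i$ be a predecessor of $a$. If $i$ is a test, then $g_i\leq\mu\theta\leq\theta^2$, which respects (S2). Otherwise, no test precedes $a$, and (\ref{eq:release}) gives $g_i\leq\theta m_{ib}-m_{ia}=0$.

\item Let $i\neq a$ be a predecessor of $b$. Then $b$ is some $\sigma^{\rm in}$, so $\Sigma\leq\theta^2$. Since $m_{ia}=0$, we get $g_i\leq\mu\theta^2-\theta^2\mu=0$.
\end{enumerate}
Apart from the test in case 4, these agents either have no safe move or keep a zero load. It remains to consider the successors of $b$, and $a$ itself.

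For a successor $c$ of $b$, (\ref{eq:create}) gives
\begin{equation}\label{eq:head}
g_c=\theta^2(1+\eta\chi_c)-2\theta e_o-P_c .
\end{equation}
If $b$ has two successors, no port is nearby and $g_c=\theta^2$. In all cases, a safe move of $c$ respects (S1).

Since the terminals are unloaded, $b$ has a successor $c$. If it has two, they have the same weight with $a$. By (\ref{eq:release}),
\begin{equation}\label{eq:tail}
g_a=m_{ac}(\Sigma-\theta^2)-m_{oa}e_o-(P_a-\eta\chi_a).
\end{equation}
The last bracket is nonnegative by (H). If $\Sigma\leq\theta^2$, a move of $a$ is therefore safe only if all three terms vanish. In that case, exactly one successor is loaded, its load is $\theta^2$, and $e_o=g_a=0$. The move is a step.

If $\Sigma>\theta^2$, then by (S1) either $b$ has two loaded successors or its successor is a test. Neither $a$ nor a predecessor of $a$ is then a port, so $0<g_a\leq\mu\theta^2\leq\theta^3$. A move of $a$ jams the controller. This case cannot occur on a ring.

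\textit{Part 2 (jams).} Let the controller be jammed on $a\to b$, again at level $0$. We have $g_a\leq2\mu\theta^2\leq\theta^3$, which respects (J1). Each successor $c$ of $b$ has $g_c\leq\mu\theta^3-(1-\theta)\theta^2\mu<0$.

If $b$ has two successors, it is the only loaded agent of its sign in the track, so $g_b<0$. If $b\to c\to d$ with $c$ a test, then $e_c>\theta^2$, and (\ref{eq:create})--(\ref{eq:release}) give
\[
g_b<\theta^3m_{bd}-\theta^2m_{bc}=0,\qquad g_d\leq\theta m_{bd}-\theta^2m_{cd}=\theta^3 .
\]

Any remaining agent $i$ with the sign of $a$ is not joined to $b$ by an arc, so $g_i\leq\mu(\theta^3+2\theta^2)-2\theta^2<0$. For any remaining agent $i$ with the sign of $b$, some successor of $b$ is not joined to $i$ by an arc, so $g_i\leq\mu(\theta+\theta^3)-2\theta^3<0$. Thus, every safe move preserves the jam.

\textit{Part 3 (ports).} Suppose that a step makes a port $c$ a foot with level $\ell$. Its load was zero when the controller arrived on the preceding arc, so its latest move took place while the controller stood on that arc. This move produced the load $\theta^\ell$. No other port is nearby, so (\ref{eq:head}), in the original scale, gives $P_c=\eta\chi_c\theta^\ell$ at that time.

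Let $\tau$ be the position of the ring of $c$ at that time. Its negative foot had label $\tau$ modulo $L$ and load $\theta^\tau$. At most one other negative agent of the ring was loaded, with load at most $\theta^{\tau+2}$. If $c$ is a gate, $P_c=0$ forces the label of the foot to be the phase of $c$. If $c$ is a test, then $\theta^\tau\leq\theta^\ell\leq(1+\theta^2)\theta^\tau$, and hence $\tau=\ell$.

In the latter case, from that move until $c$ ceases to be a foot, every negative agent of the ring is under positive pressure. By (\ref{eq:tail}), the ring cannot make the step that unloads its negative foot. Its position therefore remains $\ell$, which proves (H). \done

\section{Proof of Lemma~\ref{lem:simulation}}\label{app:simulation}

Consider a walk of the automaton from $\sigma_0$ to $\sigma_f$ and the corresponding walk in the controller. We assign \emph{nominal positions} to the successive ports of ring $r$ on it. Starting from $\tau_r$, add $2$ at each gate of phase $D_r+2$, add $L-2$ at each gate of phase $D_r$, and add $0$ at each test. The nominal position at a gate is congruent to its phase, and a transition adds $L(1+\Delta_r)$ in total. A test of ring $r$ on the $j$th transition has level $\ell=(j-1)L+D_r$. By (\ref{eq:tau}), its nominal position is
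\begin{equation}\label{eq:nominal}
\tau_r+L\big(j+\kappa_r(j)-\kappa_r(0)\big)=\ell+L\kappa_r(j).
\end{equation}

Suppose that safe moves load a terminal, and stop when this first happens. By Lemma~\ref{lem:walk}, the controller stands or is jammed on an arc $a\to b$, and its loaded agents are within two arcs of $b$. Hence, it has stepped along a walk from $\sigma_0$ to $\sigma_f$, and each port on this walk has become a foot.

At each such passage, take the position of the ring at the time specified in Lemma~\ref{lem:walk}, and subtract the nominal position. Call the difference the \emph{excess}. It is a multiple of $L$. Actual positions never decrease, and nominal positions increase by less than $L$ from one port to the next. The excess of each ring is therefore nondecreasing, starting from $0$. By (\ref{eq:nominal}), it equals $-L\kappa_r(j)$ at a test.

We now use a conserved total to rule out one-sided errors, a device familiar from lossy counter machines~\cite{Schnoebelen}. The last transition tests every ring, and the counters sum to zero, so the final excesses sum to zero. Hence, all excesses vanish throughout. Every tested counter is then zero, so the walk accepts $N$, and $N\in K$.

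Conversely, let a walk accept $N$. We advance a track by moving the desired successor of its front foot and then its rear foot. By (\ref{eq:head})--(\ref{eq:tail}), these two moves are safe and produce a step, provided that each of the two agents has pressure $\eta\theta^\ell$ if it is a test of level $\ell$, and zero pressure otherwise. In particular, a ring can advance freely while no port is loaded.

Advance the controller along the walk. Just before moving a port as a successor, advance its ring to the nominal position, and leave all rings at rest until that port is unloaded. A gate then has zero pressure. A test of level $\ell$ has pressure $\eta\theta^\ell$, by (\ref{eq:nominal}) and acceptance. The controller thus reaches the last arc of the path of $\sigma_f$, whose ends are the two terminals. \done

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The number $n_c$ of agents in the core $\mathcal C$ does not depend on $\theta$ or $N$. We take $\theta$ rational and sufficiently small. The constants in $O(\theta)$ depend only on the automaton and on $\lambda$, $\beta$, and $\gamma$, so one choice of $\theta$ works for all $N$.

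\textit{Part 1 (communication layer).} Add an \emph{audience} of $2n_c$ agents, half of each sign. Then $n=3n_c$, and the vector $\vect s$ of all signs has zero sum. Put
\[
\omega_i=\sum_{j\in\mathcal C}\frac{m_{ij}}{\rho}=O(\theta),\qquad \bar\omega=1-\sum_{i\in\mathcal C}\frac{1-\omega_i}{2n_c}\geq\frac12 .
\]
For $i,j$ in the core and $l,l'$ in the audience, define
\[
w_{ij}=\frac{m_{ij}}{\rho},\quad w_{il}=w_{li}=\frac{1-\omega_i}{2n_c},\quad w_{ll'}=\frac{\bar\omega-\theta s_ls_{l'}}{2n_c}.
\]
For small $\theta$, this matrix is symmetric, stochastic, and irreducible.

Let $\vect v$ have entries $v_p=1$, $v_q=-1$, and zero elsewhere. Both $\vect s$ and $\vect v$ sum to zero on the core and on the audience, so $\mat W\vect s=O(\theta)$ and $\mat W\vect v=O(\theta)$. With $\mat R=(\mat I-\rho\mat W)^{-1}\rho\mat W$, it follows that $\mat R\vect s=O(\theta)$ and $\mat R\vect v=O(\theta)$. Since $\alpha=0$ and $\vect u=\vect 0$,
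\begin{equation}\label{eq:reduced}
\begin{aligned}
\vect Y(\vect x)&=\lambda(\vect x+\mat R\vect x),\\
\vect\delta(\vect x,\vect Y(\vect x))&=(1-\beta)\mat A\vect x+2\beta\lambda\mat R\vect x .
\end{aligned}
\end{equation}

\textit{Part 2 (influence layer).} Let $\vect\zeta=-\frac{2\beta\lambda}{1-\beta}\mat R\vect s=O(\theta)$. This vector has zero sum, because $\vect 1^\top\mat R$ is a multiple of $\vect 1^\top$. Put $\pi_i=(1-s_i\zeta_i)/2$. Then $\sum_is_i\pi_i=0$, so the $\pi_i$ have the same sum $\Pi$ over the positive agents and over the negative agents. Let $\psi_p=\psi_q=1$ and $\psi_i=-1/(n/2-1)$ otherwise, so that the $\psi_i$ sum to zero over each sign. For $i\neq j$, define
\[
a_{ij}=\begin{cases}(\pi_i\pi_j-\pi_p\pi_q\psi_i\psi_j)/\Pi&\text{if }s_i\neq s_j,\\ 1/(4n)&\text{if }s_i=s_j,\end{cases}
\]
and choose $a_{ii}$ so that each row sums to one.

The matrix $\mat A$ is symmetric, and $a_{pq}=0$. As $\theta\to0$, every other weight between opposite signs tends to $(1-\psi_i\psi_j)/n\geq3/(4n)$, so it is at least $1/(2n)$ for small $\theta$. The total weight from $i$ to the opposite sign is $\pi_i$, and hence $a_{ii}\geq1-\pi_i-1/8\geq1/4$. Thus, Assumption~\ref{as:main} holds, and
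\begin{equation}\label{eq:dense}
a_{ij}\geq\frac1{4n}\quad\text{unless }\{i,j\}=\{p,q\}.
\end{equation}
Moreover, $(\mat A\vect s)_i=s_i(1-2\pi_i)=\zeta_i$. By (\ref{eq:reduced}), $\vect\delta(\vect s,\vect Y(\vect s))=\vect 0$, as required in Section~\ref{sec:safe}. All weights are rational.

Let $\vect x^*=\vect s+2\vect v$, which reverses the actions of $p$ and $q$, and let $\vect z^*=(\vect x^*,\vect Y(\vect x^*))$. For $j\notin\{p,q\}$, the number $x_j^*(\mat A\vect v)_j$ is a weight between opposite signs minus a weight between equal signs, so it is at least $1/(4n)$. For $j\in\{p,q\}$, it equals $a_{jj}$. By (\ref{eq:reduced}),
\begin{equation}\label{eq:margin}
x_j^*\delta_j(\vect z^*)\geq\frac{1-\beta}{2n}-O(\theta)\geq\frac{1-\beta}{4n}
\end{equation}
for all $j$. Also, $\vect Y(\vect x^*)=\lambda\vect x^*+O(\theta)$. Hence, $\vect z^*$ is a strict polarized equilibrium.

\textit{Part 3 (initial states).} Give each audience member the load $\theta$. Give the core its initial loads for $N$, rescaled so that the largest is $\theta^2$. Let $y_i^N=Y_i(\vect s)+s_ie_i$. Then $\vect y^N=\lambda\vect s+O(\theta)$, so $\vect y^N\in[-1,1]^n$ and $\vect z^N$ is polarized. It is rational and computable from $N$.

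We claim that, before the first switch, the audience loads remain $\theta$, the core loads remain in $[0,\theta^2]$, and the activations form a sequence of safe moves of the core. Assume that this holds up to some time. For a core agent, the contributions of the audience to (\ref{eq:g}) cancel. The agent therefore switches or makes a safe move of the core, and the new load is at most $\theta^2$ because $\sum_{j\in\mathcal C}m_{ij}\leq1$. For an audience member $l$,
\[
\sum\nolimits_js_ls_jw_{lj}e_j\leq-\theta^2+\tfrac12\theta^2<0,
\]
where the first term comes from the audience and the second from the core. So $l$ switches if activated. This proves the claim. It also shows that every persistent sequence produces a switch.

\textit{Part 4 (the case $N\notin K$).} By Lemma~\ref{lem:simulation}, the terminals are unloaded up to the first switch, so $g_p=g_q=0$. The first agent $i$ to switch is therefore neither $p$ nor $q$. Suppose that $i$ switches to $+1$; the other case is symmetric. Immediately afterward,
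\begin{equation}\label{eq:cascade}
\vect x\geq\vect s,\qquad x_i=s_i+2,\qquad \vect y\geq\vect Y(\vect s)-\theta\vect 1 .
\end{equation}
In any state satisfying (\ref{eq:cascade}), the bound (\ref{eq:dense}) gives
\[
\delta_j\geq\frac{1-\beta}{2n}-2\beta\rho\theta>0\quad\text{for all }j .
\]
The active agent $j$ then selects $+1$ and an opinion of at least $Y_j(\vect s)-\rho\theta$, so (\ref{eq:cascade}) persists. Each agent thus takes action $+1$ at their next activation and keeps it. By Lemma~\ref{lem:basic}(ii), the state converges to the consensus $(\vect 1,\vect Y(\vect 1))$. This proves (i).

\textit{Part 5 (the case $N\in K$).} Perform the safe moves of Lemma~\ref{lem:simulation}. Both terminals are then loaded, so $g_p<0$ and $g_q<0$. Activate $p$, who switches. Since $a_{qp}=w_{qp}=0$, this does not change $\delta_q$. Activate $q$, who switches as well. The action vector is now $\vect x^*$, and
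\[
\vect y=\vect Y(\vect s)+2\lambda\vect v+O(\theta)=\vect Y(\vect x^*)+O(\theta).
\]
By (\ref{eq:margin}) and Lemma~\ref{lem:basic}(iii), for small $\theta$ every persistent continuation converges to $\vect z^*$ with no further switch. This proves (ii). \done

\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}

Apply Theorem~\ref{th:main} with $K$ undecidable. Admissible sequences are persistent, and every finite list of activations extends to an admissible sequence. A random sequence is almost surely persistent, and it begins with any given finite list with positive probability. For the state $\vect z^N$, the answers to (a) and (b) are therefore positive exactly when $N\notin K$, and the answer to (c) is positive exactly when $N\in K$.

For $N\geq1$, the largest initial load of the core before rescaling is $\theta^{\tau_k}$. By (\ref{eq:tau}), the entries of $\vect y^N$ are then fixed polynomials in $\theta^{LN}$. A real polynomial in one variable has constant sign on some interval $(0,\varepsilon)$. Hence, a finite Boolean combination of polynomial inequalities holds at $\vect z^N$ either for all large $N$ or for no large $N$. If it described the region of attraction of the consensus equilibria, then $K$ would be finite or cofinite, and thus decidable. \done

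\end{document}
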